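# The price of curvature in Lipschitz-regularized quantum models

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum models with trainable encoding can be made robust by penalizing a Lipschitz bound $L_\Theta$ built from the encoding weights. In this paper, we ask how much curvature a model with a given $L_\Theta$ can have. For any number of qubits and gates and a normalized observable, we show that the ordered singular values of the Hessian satisfy $\sum_k k\,s_k\le 90L_\Theta^2$. Conversely, every symmetric matrix satisfying this inequality with a smaller absolute constant is the Hessian of a single-qubit model. From this, we determine the optimal Lipschitz bound for the circle classification problem in $d$ dimensions. It is of order $\sqrt d/\gamma+d/\sqrt\gamma$ for classes separated by a gap $\gamma$, and of order $d^{3/4}$ for a small expected risk on Gaussian data. For a fixed gap, we also solve the problem for all ellipsoids. One qubit is then optimal up to a constant factor, whereas a bounded number of encoding layers can be suboptimal by an unbounded factor, regardless of the number of qubits.

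## I. Introduction

Penalizing the norms of weights is a standard way to make machine learning models robust. Such a penalty usually restricts more than the slope of the model. For neural networks, identifying what it restricts has led to precise descriptions of the functions that regularized training prefers [1, 2].

For quantum machine learning, Berberich, Fink, Pranjić, Tutschku, and Holm [3] derived a Lipschitz bound $L_\Theta$ for data re-uploading circuits [4] with trainable encoding. They proposed to regularize it during training and tested the method on the task of separating the inside of a circle from the outside. Later applications are reviewed in [5]. Their experiments show that accuracy drops once $L_\Theta$ becomes too small, but they do not determine how large $L_\Theta$ must be.

The expressivity of such circuits is commonly studied through their frequencies [6, 7]. Other works bound the generalization error [8–10], or the depth and the quantum resources needed to approximate a function [11, 12]. Hessians of quantum circuits have mostly been studied with respect to the trainable angles, either numerically [13] or entry by entry [14–16]. We are not aware of a sharp description of their spectrum, or of a result determining the optimal $L_\Theta$ for the circle problem.

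### Contribution

We characterize, up to an absolute constant, the Hessians of quantum models with a given Lipschitz bound. The $k$-th most curved direction turns out to cost $k$ times as much as the first, so that Lipschitz bound regularization strongly favors Hessians of low rank. This restriction cannot be read off from the convex hull of the frequencies. It implies that a decision region inside a ball of radius $\rho$ admits no certified radius above $10\rho/d$. With two circuit constructions, we then obtain matching upper and lower bounds for balls and ellipsoids.

The proofs use several known ideas. The curvature inequality rests on the weak-type estimate for triangular truncation from the theory of Volterra operators [17], of which we include a proof. The weights $k$ also occur in Brockett's formula for the shortest closed path with prescribed signed areas [18, 19], and running loops on different time scales is the idea behind that formula. Our single-qubit construction combines it with Kashin-type frames [20] in order to control the nonlinear terms independently of $d$. The second construction uses a geometric phase of displaced oscillators, as in [21].

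### Outline

Section II states the curvature inequality and its converse. Section III applies them to robust classification, and Section IV treats the expected risk. In Section V, we compare deep and shallow encodings. Section VI concludes the paper, and the appendix contains the longer proofs.

## II. Quantum models and their curvature

Following [3], we consider inputs $x\in\mathbb R^d$ and models

$$f_\Theta(x)=\langle 0|U_\Theta(x)^\dagger\mathcal M\,U_\Theta(x)|0\rangle,\qquad U_\Theta=U_N\cdots U_1,\qquad U_j(x)=e^{-i(w_j^\top x+\theta_j)H_j}.\tag{1}$$

The Hermitian generators $H_j$, the observable $\mathcal M\neq0$, and the numbers of gates and qubits are arbitrary. Gates with $w_j=0$ provide arbitrary fixed unitaries, and we call the other gates *encoding gates*. A model has *$r$ encoding layers* if its encoding gates can be grouped into at most $r$ runs of consecutive gates whose generators commute within each run.

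The Lipschitz bound from [3] is

$$L_\Theta=2\|\mathcal M\|\sum_{j=1}^N\|w_j\|\|H_j\|,\tag{2}$$

where $\|\cdot\|$ denotes the Euclidean norm and the induced operator norm. Applying this bound to the restriction of $f_\Theta$ to a line gives

$$|f_\Theta(x+v)-f_\Theta(x)|\le\Lambda(v):=2\|\mathcal M\|\sum_j\|H_j\|\,|w_j^\top v|.\tag{3}$$

We write $s_1(A)\ge s_2(A)\ge\dots$ for the singular values of a matrix, extended by zeros, and $\|A\|_1$, $\|A\|_F$ for its trace and Frobenius norms. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Our measure of curvature is

$$\mathcal N(A)=\sum_k k\,s_k(A).$$

**Theorem II.1.** *Let $A=\int\nabla_x^2f_\Theta\,d\mu$ for a probability measure $\mu$ on $\mathbb R^d$, for example the Hessian at a single point. Then*

$$\mathcal N(A)\le 90\,\frac{L_\Theta^2}{\|\mathcal M\|}.\tag{4}$$

*If the model has $r$ encoding layers, then also*

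$$\Big(\sum_k\sqrt{s_k(A)}\Big)^2\le\big(1+\lceil\log_2r\rceil\big)\frac{L_\Theta^2}{\|\mathcal M\|}.\tag{5}$$

The proof is given in Appendix A. For $r=1$, the model $\prod_k\cos(a_kx_k)$ attains equality in (5) at the origin.

To compare Theorem II.1 with the Fourier description [6], let $\|\mathcal M\|=1$. By Lemma C.1 below, there is an encoding with Pauli generators and $L_\Theta\le 2\sqrt d$ such that the convex hull of the available frequencies contains the unit ball. The function $\cos\|x\|$ is bounded by one and its Fourier transform is supported in that ball. However, its Hessian at the origin is $-I$, which by (4) requires $L_\Theta\ge cd$.

The proof also applies to derivatives with respect to the angles $\theta$. It shows that, for every variational circuit,

$$s_k(\nabla_\theta^2f_\Theta)\le\frac{42}{k}\|\mathcal M\|\sum_j\|H_j\|^2.\tag{6}$$

Bounding the entries individually, as in [16], only gives a decay of order $k^{-1/2}$.

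The next result shows that (4) is sharp for every matrix, and that this extends from a single point to an entire ellipsoid. We write $X,Y,Z$ for the Pauli matrices and $|Q|=(Q^2)^{1/2}$.

**Theorem II.2.** *For every $\eta>0$, there is a constant $C_\eta$ with the following property. For every $d$ and every symmetric $Q\in\mathbb R^{d\times d}$, there is a single-qubit circuit $U(x)$ with at most $C_\eta d$ gates and generators $X/2$, $Y/2$ such that $\sum_j\|w_j\|\le C_\eta\sqrt{\mathcal N(Q)}$ and*

$$\big\|U(x)-e^{-i(x^\top Qx)Z/2}\big\|\le\eta\qquad\text{whenever }x^\top|Q|x\le2.\tag{7}$$

*Moreover, the left-hand side of (7) is $O(\|x\|^3)$ as $x\to0$.*

The proof is given in Appendix B. Applying $U(x)$ to $|+\rangle$ and measuring $Y$ yields a model with $L_\Theta=\sum_j\|w_j\|$ that approximates $\sin(x^\top Qx)$ and has Hessian exactly $2Q$ at the origin. Hence, among models with $\|\mathcal M\|=1$,

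$$\inf\{L_\Theta:\nabla^2f_\Theta(0)=A\}\asymp\sqrt{\mathcal N(A)}\qquad\text{for all symmetric }A.$$

## III. Robustness of bounded decision regions

The bound (2) certifies that the sign of $f_\Theta$ does not change within distance $|f_\Theta(x)|/L_\Theta$ of $x$. A bounded decision region forces the model to be curved in all directions at once, and this limits the certified radius.

**Corollary III.1.** *Suppose $f_\Theta(x_0)>0$ and the connected component of $\{f_\Theta>0\}$ containing $x_0$ lies in a ball of radius $\rho$. Then $f_\Theta(x_0)/L_\Theta\le10\rho/d$.*

*Proof.* Let $\bar x$ be the center of the ball and $g(x)=f_\Theta(x)+f_\Theta(x_0)\|x-\bar x\|^2/\rho^2$. On the boundary of the component, $g\le f_\Theta(x_0)\le g(x_0)$. Thus $g$ has a local maximum inside the component, where $\nabla^2f_\Theta\preceq-2f_\Theta(x_0)\rho^{-2}I$. By (4) and $\|\mathcal M\|\ge f_\Theta(x_0)$, we obtain $f_\Theta(x_0)d^2/\rho^2\le90L_\Theta^2/f_\Theta(x_0)$. ∎

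We now extend the circle problem from [3] to ellipsoids in $d$ dimensions. For $Q\succ0$, $q(x)=x^\top Qx$, and a gap $\gamma\in(0,1)$, we require

$$f_\Theta(x)\ge1\ \text{ if }q(x)\le1-\gamma,\qquad f_\Theta(x)\le-1\ \text{ if }1+\gamma\le q(x)\le2.\tag{8}$$

Let $L^*$ be the infimum of $L_\Theta$ over all models satisfying (8), and let $L_r^*$ be the infimum over those with $r$ encoding layers. Since $\mathcal M$ can be rescaled, $1/L^*$ is the best radius that (2) can certify simultaneously on both classes.

**Theorem III.2.** *For all $d$, $Q$, $\gamma$, and $r$,*

$$L^*\ge c\left(\frac{\sqrt{\operatorname{tr}Q}}\gamma+\sqrt{\frac{\mathcal N(Q)}\gamma}\right),\qquad L_r^*\ge\frac{\sqrt2\,\operatorname{tr}\sqrt Q}{\sqrt{\gamma(1+\lceil\log_2r\rceil)}},\tag{9}$$

$$L_3^*\asymp\frac{\sqrt{\operatorname{tr}Q}}\gamma+\frac{\operatorname{tr}\sqrt Q}{\sqrt\gamma}.\tag{10}$$

*Further, a single-qubit model satisfies (8) with $L_\Theta\le C_\gamma\sqrt{\mathcal N(Q)}$, where $C_\gamma$ depends only on $\gamma$. In particular:*

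1. *For the unit ball and every gap, $L^*\asymp\sqrt d/\gamma+d/\sqrt\gamma$.*
2. *For every fixed gap, an ellipsoid with semi-axes $a_1\le\dots\le a_d$ has $L^*$ of order $(\sum_k k/a_k^2)^{1/2}$.*

The proof is given in Appendix D. For the ball, the first term is the cost of being steep in every direction and the second is the cost of curvature. The second dominates as soon as $\gamma>1/d$. Item 1 also shows that Corollary III.1 is sharp up to the constant.

Classical networks do not incur the curvature term. For a network $a_0+\sum_ja_j\max\{0,w_j^\top x\}$, the analogue of (2) is $\sum_j|a_j|\|w_j\|$. For a standard Gaussian vector $g$, we have $\|x\|=\sqrt{2\pi}\,\mathbb E\max\{0,g^\top x\}$. Sampling this identity solves the ball problem with a bound of order $\sqrt d/\gamma$. At a fixed gap, the radius certified for any quantum model is therefore smaller by a factor of order at least $\sqrt d$.

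## IV. Expected risk in high dimensions

Condition (8) concerns every point of the two classes. Because Theorem II.1 holds for averaged Hessians, it also restricts models that are only accurate on average. Let $x$ be a standard Gaussian vector in $\mathbb R^d$ with label $y=\operatorname{sgn}(d-\|x\|^2)$, and let $\mathcal R(f)=\mathbb E(f(x)-y)^2$.

**Theorem IV.1.** *Every model with $\mathcal R(f_\Theta)\le1/10$ satisfies $L_\Theta\ge d^{3/4}/60$. Conversely, for every $\varepsilon>0$ there is a model with three encoding layers, $\mathcal R(f_\Theta)\le\varepsilon$, and $L_\Theta\le C_\varepsilon d^{3/4}$.*

The proof is given in Appendix D. In comparison, a clipped multiple of $\sqrt d-\|x\|$ achieves risk $\varepsilon$ with a Lipschitz constant independent of $d$.

Theorem IV.1 restricts the hyperparameter in the penalty $\lambda\sum_j\|w_j\|^2\|H_j\|^2$ proposed in [3]. For $\|\mathcal M\|=1$, the penalty is at least $\lambda L_\Theta^2/(4N)$, while setting all $w_j=0$ gives a regularized risk of at most $4$. Hence, if $\lambda\ge CN/d^{3/2}$, every minimizer of the regularized risk has $\mathcal R>1/10$, for any choice of generators.

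## V. Benefits of data re-uploading

The bound (2) does not distinguish between encoding gates applied in parallel and in sequence. The optimal value of the bound does depend on this choice.

Consider the ellipsoid with semi-axes $1,2,\dots,d$ and $\gamma=1/2$. Here, $\mathcal N(Q)=\operatorname{tr}\sqrt Q=\sum_{k\le d}1/k$, so that Theorem III.2 gives, for $d\geq2$,

$$L^*\asymp\sqrt{\ln d},\qquad L_r^*\ge\frac{2\ln d}{\sqrt{1+\lceil\log_2r\rceil}}.$$

One qubit attains the optimal order, whereas any model within a constant factor of the optimum needs $d^{\Omega(1)}$ encoding layers. For a bounded number of layers, the loss is at least of order $\sqrt{\ln d}$. With three layers, this is the largest possible loss among all ellipsoids, by (9), (10), and the Cauchy–Schwarz inequality $(\operatorname{tr}\sqrt Q)^2\le(1+\ln d)\,\mathcal N(Q)$.

The gain has a simple origin. A closed loop of $X$ and $Y$ rotations of amplitude $z$ produces a $Z$ rotation of order $z^2$. If the loops for different coordinates run one after another, their weights add up. If they are superimposed on different time scales, each gate carries a linear combination of coordinates and the weights add in quadrature.

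## VI. Conclusion

We have shown that the Lipschitz bound of a quantum model controls the quantity $\sum_kk\,s_k$ of its Hessian, and that this description is sharp for every symmetric matrix. This determines the order of the optimal Lipschitz bound for the circle problem in every dimension, both in the worst case and on Gaussian data.

The lower bounds concern $L_\Theta$, which may exceed the true Lipschitz constant of the model. The upper bounds are existence results. We do not claim that training finds these circuits, and we have not bounded the number of qubits in the three-layer construction. For general ellipsoids and vanishing gaps, the bounds (9) and (10) on $L^*$ can still differ by a factor of order $\sqrt{\ln d}$. Closing this gap and finding the analogue of (4) for higher derivatives remain open.

## Appendix A: Proof of Theorem II.1

We use Weyl's inequalities $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ and $s_{i+j-1}(AB)\le s_i(A)s_j(B)$. We also use Horn's inequality $\sum_ks_k(A_1A_2A_3)^p\le\sum_k\big(s_k(A_1)s_k(A_2)s_k(A_3)\big)^p$ for $p>0$, see [22, Sec. 3.3].

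### 1. Triangular truncation

The following lemma is a finite-dimensional form of the classical weak-type estimate [17].

**Lemma A.1.** *Let $B$ be a real square matrix, and let $S$ be the symmetric matrix with $S_{jl}=B_{jl}$ for $j\le l$. Then $s_{3k-2}(S)\le\frac{7}{2k}\|B\|_1$ for all $k\ge1$.*

*Proof.* Let $B_\pm=(B\pm B^\top)/2$ and $P=(B_-^\top B_-)^{1/2}+iB_-$. The first summand is the absolute value of the Hermitian matrix $iB_-$. Hence $P\succeq0$ and $\operatorname{tr}P=\|B_-\|_1\le\|B\|_1$. Define the Hermitian matrix $T$ by $T_{jl}=i\operatorname{sgn}(j-l)P_{jl}$. Comparing entries gives

$$S=B_++\tfrac12T+\tfrac12\overline T.\tag{A1}$$

The matrix $P+iT$ is upper triangular with diagonal entries $P_{jj}$. For $t>0$, it follows that

$$e^{t\operatorname{tr}P}\ge\det(I+tP+itT)=\det(I+itT)\,\det\!\big(I+tP^{1/2}(I+itT)^{-1}P^{1/2}\big).$$

The Hermitian part of $(I+itT)^{-1}$ is $(I+t^2T^2)^{-1}\succ0$. All eigenvalues of the matrix in the last determinant therefore have real part at least one. We conclude that

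$$e^{t\operatorname{tr}P}\ge|\det(I+itT)|\ge\big(1+t^2s_k(T)^2\big)^{k/2}.$$

If $s_k(T)>0$, the choice $t=2/s_k(T)$ gives $s_k(T)\le4\operatorname{tr}P/(k\ln5)\le\frac5{2k}\|B\|_1$. Since $s_k(B_+)\le\|B\|_1/k$, the claim follows from (A1) and Weyl's inequality. ∎

### 2. Proof of the inequalities

By homogeneity, assume $\|\mathcal M\|=1$. For fixed $x$, define

$$\tilde H_j=(U_j\cdots U_1)^\dagger H_j(U_j\cdots U_1),\qquad\tilde{\mathcal M}=U_\Theta^\dagger\mathcal MU_\Theta.$$

Shifting each $\theta_j$ by $\delta_j$ replaces $U_\Theta$ by $U_\Theta e^{-i\delta_N\tilde H_N}\cdots e^{-i\delta_1\tilde H_1}$. Thus, for $j\le l$, the derivative $\partial_{\theta_j}\partial_{\theta_l}f_\Theta$ equals

$$\Gamma_{jl}:=-\langle0|[\tilde H_j,[\tilde H_l,\tilde{\mathcal M}]]|0\rangle=\operatorname{Re}\langle\alpha_j|\beta_l\rangle,\tag{A2}$$

where $\alpha_j=-2\tilde H_j|0\rangle$ and $\beta_l=[\tilde H_l,\tilde{\mathcal M}]|0\rangle$. These vectors satisfy $\|\alpha_j\|,\|\beta_j\|\le2\|H_j\|$. We use (A2) to define $\Gamma_{jl}$ for all $j,l$.

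Identifying the state space with a real vector space, $\Gamma$ is a product of two matrices of Frobenius norm at most $2(\sum_j\|H_j\|^2)^{1/2}$. Hence $\|\Gamma\|_1\le4\sum_j\|H_j\|^2$, and Lemma A.1 gives (6).

Next, let $\ell_j=2\|w_j\|\|H_j\|$ and keep only the indices with $\ell_j>0$, since the others do not contribute to $\nabla_x^2f_\Theta$. Let $\Omega$ be the matrix with rows $\sqrt{\ell_j}\,w_j^\top/\|w_j\|$, so that $\|\Omega\|_F^2=L_\Theta$. Define

$$B_{jl}=\frac{\|w_j\|\|w_l\|}{\sqrt{\ell_j\ell_l}}\int\Gamma_{jl}\,d\mu,$$

and let $S$ be as in Lemma A.1. The chain rule gives $A=\Omega^\top S\Omega$.

After multiplication by $\|w_j\|/\sqrt{\ell_j}$, the vectors $\alpha_j,\beta_j$ have norm at most $\sqrt{\ell_j}$. By the same factorization and convexity of the trace norm, every submatrix of $B$ satisfies

$$\|B_{J\times J'}\|_1\le\sqrt{\ell(J)\ell(J')},\qquad\ell(J):=\sum_{j\in J}\ell_j.\tag{A3}$$

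In particular, $\|B\|_1\le L_\Theta$. Weyl's inequality and Lemma A.1 yield

$$s_{5k-4}(A)\le s_k(\Omega)^2s_{3k-2}(S)\le\frac{7L_\Theta}{2k}s_k(\Omega)^2.$$

Grouping the singular values of $A$ in blocks of five, we obtain

$$\mathcal N(A)\le\sum_k25k\,s_{5k-4}(A)\le\tfrac{175}2L_\Theta\|\Omega\|_F^2\le90L_\Theta^2,$$

which is (4).

Suppose now that there are $r$ encoding layers. If $j,l$ lie in the same layer, then $\tilde H_j$ and $\tilde H_l$ commute, and the Jacobi identity gives $B_{jl}=B_{lj}$. The diagonal blocks of $S$ corresponding to the layers thus agree with those of $B$. By (A3), their trace norms sum to at most $L_\Theta$.

Split the layers into an earlier half with indices $J$ and a later half with indices $J'$. The two off-diagonal blocks of $S$ together have trace norm at most $2\sqrt{\ell(J)\ell(J')}\le\ell(J\cup J')$. Splitting each half recursively exhausts $S$ after $\lceil\log_2r\rceil$ rounds, and each round contributes at most $L_\Theta$. Therefore, $\|S\|_1\le(1+\lceil\log_2r\rceil)L_\Theta$. Finally, the inequalities of Horn and Cauchy–Schwarz give

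$$\sum_k\sqrt{s_k(A)}\le\sum_ks_k(\Omega)\sqrt{s_k(S)}\le\sqrt{L_\Theta\|S\|_1},$$

which proves (5). ∎

## Appendix B: Proof of Theorem II.2

### 1. Two preliminary facts

For $v\in\mathbb R^3$, let $R(v)=e^{-i(v_1X+v_2Y+v_3Z)/2}$. For $n\le9$ vectors $u_1,\dots,u_n$, Taylor expansion to second order gives

$$\Big\|R(u_n)\cdots R(u_1)-R\Big(\sum_iu_i+\frac12\sum_{i>j}u_i\times u_j\Big)\Big\|\le C\Big(\sum_i\|u_i\|\Big)^3.\tag{B1}$$

No smallness assumption is needed, since the left-hand side is at most $2$.

We also need frames for which no vector is concentrated on few coordinates, compare [20].

**Lemma B.1.** *For every $\varepsilon>0$, there is $\delta\in(0,1)$ such that, whenever $1\le n'\le\delta n$, some linear isometry $\Phi:\mathbb R^{n'}\to\mathbb R^n$ satisfies $\sum_{i\in J}(\Phi u)_i^2\le\varepsilon\|u\|^2$ for all $u$ and all index sets with $|J|\le\delta n$.*

*Proof.* A $p\times n'$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt{n'}+t$ and, if $p\ge n'$, smallest singular value at least $\sqrt p-\sqrt{n'}-t$. Each statement fails with probability at most $e^{-t^2/2}$ [23, Thm. II.13].

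Let $G$ be an $n\times n'$ standard Gaussian matrix, $\tau=2\sqrt{\delta\ln(e/\delta)}$, and $t=\tau\sqrt n$. Apply the second statement to $G$ and the first to all submatrices consisting of $\lfloor\delta n\rfloor$ rows. There are at most $K=(e/\delta)^{\delta n}\ge e$ such submatrices, so the total failure probability is at most $(K+1)/K^2<1$. For small $\delta$ and a successful draw, the corresponding submatrices of $\Phi=G(G^\top G)^{-1/2}$ have norm at most $(2\sqrt\delta+\tau)/(1-\sqrt\delta-\tau)$. This tends to zero with $\delta$. ∎

### 2. Nested loops

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$ and

$$(t_1,\dots,t_8)=2^{-1/2}(e_2,\,e_1,\,-e_2,\,-e_1,\,-e_2,\,-e_1,\,e_2,\,e_1).$$

Direct computation shows

$$\sum_it_i=\sum_ii\,t_i=0,\qquad\sum_i\|t_i\|^2=4,\qquad\frac12\sum_{i>j}t_i\times t_j=e_3.\tag{B2}$$

Consider the tree whose nodes are the words $I$ over $\{1,\dots,8\}$ of length $|I|\le h$. Each node carries a real number $z_I$, with $z_I=0$ at the leaves. Define vectors in the span of $e_1,e_2$ by

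$$v_\emptyset=0,\qquad v_{Ii}=v_I/8+z_It_i.$$

At a leaf with $v_I=\alpha e_1+\beta e_2$, set $V_I=R(\alpha e_1/2)R(\beta e_2)R(\alpha e_1/2)$. At all other nodes, set $V_I=V_{I8}\cdots V_{I1}$. Let $p_I$ be the sum of $|z_J|$ over the proper ancestors $J$ of $I$.

**Lemma B.2.** *With a constant independent of $h$,*

$$\big\|V_\emptyset-R(\|z\|^2e_3)\big\|\le C\|z\|^3+C\sum_Iz_I^2\min\{1,p_I\}.\tag{B3}$$

*Proof.* By (B2),

$$\sum_{|I|=b+1}\|v_I\|^2=\frac18\sum_{|I|=b}\|v_I\|^2+4\sum_{|I|=b}z_I^2.\tag{B4}$$

Hence $\sum_I\|v_I\|^2\le\frac{32}7\|z\|^2$, and consequently $\sum_I(\|v_I\|+|z_I|)^3\le C\|z\|^3$.

Define $D_I=R(-v_I)V_I$. At the leaves, let $E_I=D_I$, and at all other nodes, let $E_I=R(-v_I)R(v_{I8})\cdots R(v_{I1})$. By (B2), we have $\sum_iv_{Ii}=v_I$ and

$$\frac12\sum_{i>j}v_{Ii}\times v_{Ij}=z_I^2e_3+\frac{z_I}{16}\,v_I\times\sum_j(9-2j)t_j=z_I^2e_3.$$

At the leaves, the second-order terms cancel by symmetry. Thus (B1) gives, at every node,

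$$\|E_I-R(z_I^2e_3)\|\le C(\|v_I\|+|z_I|)^3.\tag{B5}$$

Let $G_{Ii}=R(v_{I(i-1)})\cdots R(v_{I1})$, where $G_{I1}$ is the identity $\mathbb 1$. Moving the rotations in $V_I=R(v_{I8})D_{I8}\cdots R(v_{I1})D_{I1}$ to the left gives the exact identity

$$D_I=E_I\,(G_{I8}^\dagger D_{I8}G_{I8})\cdots(G_{I1}^\dagger D_{I1}G_{I1}).$$

By induction, $V_\emptyset=D_\emptyset$ is an ordered product with one factor $F_I^\dagger E_IF_I$ for each node. Here, $F_I$ is the product of the matrices $G$ along the path from the root to $I$.

Since $\|v_{Ji}\|\le\|v_J\|/8+|z_J|$, the sum of $\|v_J\|$ over the proper ancestors of $I$ is at most $\frac87p_I$. Using $\|R(v)-\mathbb 1\|\le\|v\|/2$, we obtain $\|F_I-\mathbb 1\|\le C\min\{1,p_I\}$, and hence

$$\|F_I^\dagger R(z_I^2e_3)F_I-R(z_I^2e_3)\|\le Cz_I^2\min\{1,p_I\}.$$

We now replace each factor of the product by $R(z_I^2e_3)$. Summing these errors and those in (B5) proves (B3). ∎

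### 3. Encoding the data

It suffices to treat $Q\succeq0$. Indeed, the positive and negative parts of a general $Q$ satisfy $\mathcal N(Q_\pm)\le\mathcal N(Q)$, and we can use the circuit $U_+U_-^\dagger$ with accuracy $\eta/2$ for each factor. We choose coordinates in which $q(x):=x^\top Qx=\sum_k\kappa_kx_k^2$ with $\kappa_1\ge\dots\ge\kappa_d\ge0$.

Fix $\varepsilon>0$ and an integer $m\ge1$. Take $\delta$ from Lemma B.1 and an integer $b_0$ with $7\le\delta\,8^{b_0}$, and set $h=b_0+\lfloor\log_8d\rfloor+1$. For $0\le a\le\lfloor\log_8d\rfloor$, define the values on level $a+b_0$ by

$$(z_I)_{|I|=a+b_0}=m^{-1/2}\,\Phi_a\big(\sqrt{\kappa_k}\,x_k\big)_{8^a\le k<8^{a+1},\ k\le d},$$

where $\Phi_a$ is an isometry from Lemma B.1. All other $z_I$ are zero. Then $\|z\|^2=q(x)/m$ and all rotation angles are linear in $x$. Our circuit is $U(x)=V_\emptyset^m$, which has $3m\,8^h\le24m\,8^{b_0}d$ gates.

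**Accuracy.** By the Cauchy–Schwarz inequality, the average of $p_I$ over level $b$ satisfies

$$\sum_{a<b}8^{-a}\sum_{|J|=a}|z_J|\le\sum_{a<b}8^{-a/2}\Big(\sum_{|J|=a}z_J^2\Big)^{1/2}\le2\|z\|.$$

On each level, at most a fraction $\delta$ of the nodes therefore have $p_I>2\|z\|/\delta$. By Lemma B.1, the sum of $z_I^2$ over all these nodes is at most $\varepsilon\|z\|^2$. The right-hand side of (B3) is thus at most $C(\varepsilon\|z\|^2+\|z\|^3/\delta)$, which gives

$$\|U(x)-R(q(x)e_3)\|\le C\Big(\varepsilon\,q(x)+\frac{q(x)^{3/2}}{\delta\sqrt m}\Big).$$

Choosing first $\varepsilon$ and then $m$, both depending only on $\eta$, proves (7). Inserting $p_I\le\sqrt h\,\|z\|$ into (B3) shows that the error is $O(\|x\|^3)$.

**Weights.** Regard $v_I$ as a linear map of $x$. The norms of the three weights at a leaf sum to at most $\sqrt2\,\|v_I\|_F$. Iterating (B4) gives $8^h\sum_{|I|=h}\|v_I\|^2=32\sum_I8^{|I|}z_I^2$. Summing this identity over the coordinate vectors $x$ yields

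$$8^h\sum_{|I|=h}\|v_I\|_F^2\le32\cdot8^{b_0}\,\mathcal N(Q)/m.$$

The Cauchy–Schwarz inequality over the $8^h$ leaves, applied to each of the $m$ repetitions, gives $\sum_j\|w_j\|\le8\sqrt{8^{b_0}m\,\mathcal N(Q)}$. ∎

## Appendix C: A circuit with three encoding layers

We start with a standard approximation of an ellipsoid by a sum of segments. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

**Lemma C.1.** *For every nonzero $A\in\mathbb R^{d\times d}$, there are finitely many vectors $w_j$ with $A\mathbb B\subseteq\sum_j[-w_j,w_j]$ and $\sum_j\|w_j\|\le2\|A\|_F$.*

*Proof.* Let $g_1,\dots,g_n$ be independent standard Gaussian vectors and $w_j=\frac3{2n}Ag_j$. By the law of large numbers, $\frac3{2n}\sum_j|g_j^\top v|\to\frac32\sqrt{2/\pi}>1$ almost surely, uniformly over unit vectors $v$. Comparing support functions gives the inclusion for large $n$. Moreover, $\sum_j\|w_j\|\to\frac32\mathbb E\|Ag_1\|\le\frac32\|A\|_F$. ∎

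**Lemma C.2.** *Let $Q\succ0$, $q(x)=x^\top Qx$, $\gamma\in(0,1)$, and $K\ge2$. There is a model with three encoding layers, $\|\mathcal M\|\le1$, and*

$$L_\Theta\le24K^{3/2}\left(\frac{\sqrt{\operatorname{tr}Q}}\gamma+\frac{\operatorname{tr}\sqrt Q}{\sqrt\gamma}\right)$$

*such that $\operatorname{sgn}(1-q(x))f_\Theta(x)\ge1-25/K$ whenever $q(x)\le K$ and $|q(x)-1|\ge\gamma$.*

*Proof.* Let $\nu=K/\gamma$, $D=(\nu Q)^{1/2}$, and $z=Dx$, so that $\|z\|^2=\nu q(x)\le\nu K$. We may assume that $D$ is diagonal.

**Ideal circuit.** We first work on $L^2(\mathbb R^d\times\mathbb R)$, with position operators $\hat u,\hat\tau$ and momentum operators $\hat p,\hat p_\tau$. The initial state is $\phi(u)\chi(\tau)$, where $\phi(u)=\pi^{-d/4}e^{-\|u\|^2/2}$, and $\chi(\tau)=\cos(\pi\tau/2)$ on $[-1,1]$ and zero elsewhere. Apply, in this order,

$$e^{-iz^\top\hat p},\qquad e^{2i\hat\tau z^\top\hat u},\qquad e^{-i\hat\tau\|\hat u\|^2},\qquad e^{iz^\top\hat p},\qquad e^{i\hat\tau\|\hat u\|^2}.$$

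After the third step, the state is

$$e^{i\tau\|z\|^2}e^{-i\tau\|u-z\|^2}\phi(u-z)\chi(\tau),\tag{C1}$$

and the final state is $e^{i\tau\|z\|^2}\phi(u)\chi(\tau)$. In the final state, $\hat p_\tau$ has mean $\nu q(x)$ and variance $\pi^2/4$. We measure $\operatorname{sgn}(\nu-\hat p_\tau)$. By Chebyshev's inequality, the expectation is within $\pi^2/(2K^2)\le3/K$ of $\operatorname{sgn}(1-q(x))$.

**Bounded generators.** The three data-dependent steps have the form $e^{ix^\top\hat\omega}$, where $\hat\omega$ is the tuple of commuting operators $-D\hat p$, $2\hat\tau D\hat u$, or $D\hat p$, respectively. Define

$$\mathcal C=A_1\mathbb B+A_2\mathbb B,\qquad A_1=K\sqrt{\operatorname{tr}D}\,D^{1/2},\qquad A_2=2\sqrt{\nu K}\,D.$$

In the three steps, put $\xi=-p$, $\xi=2\tau(u-z)$, and $\xi=p$, respectively. Then $\omega-D\xi$ is either $0$ or $2\tau Dz\in A_2\mathbb B$. Hence $\omega\in\mathcal C$ whenever $\xi^\top D\xi\le K^2\operatorname{tr}D$.

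In the ideal state preceding each step, the second moment of every coordinate of $\xi$ is at most $1/2$, $2$, and $5/2$, respectively. The last value follows by differentiating (C1) with respect to $u$. By Markov's inequality, $\hat\omega$ lies outside $\mathcal C$ with probability at most $5/(2K^2)$.

Lemma C.1 provides vectors with $\mathcal C\subseteq\sum_j[-w_j,w_j]$ and $\sum_j\|w_j\|\le2\|A_1\|_F+2\|A_2\|_F$. Partition $\mathcal C$ into finitely many Borel cells of diameter at most $\varepsilon$. In each cell, choose a point and write it as $\sum_jh_jw_j$ with $|h_j|\le1$. This defines step functions $h_j$, which we set to zero outside $\mathcal C$.

The generators $H_j=-h_j(\hat\omega)$ commute and have norm at most one. On the ideal state, the layer $\prod_je^{-i(w_j^\top x)H_j}$ differs from $e^{ix^\top\hat\omega}$ by at most $2\sqrt{5/2}/K+\varepsilon\|x\|$. For small $\varepsilon$, replacing all three steps therefore changes the expectation by at most $20/K$. The Lipschitz bound is at most $12(\|A_1\|_F+\|A_2\|_F)$. Inserting $\|A_1\|_F=K\sqrt\nu\operatorname{tr}\sqrt Q$ and $\|A_2\|_F=2\nu\sqrt{K\operatorname{tr}Q}$ gives the stated estimate.

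**Finitely many qubits.** As $x$ ranges over $\{q\le K\}$, the intermediate states of the modified circuit form a compact set. They are thus within any prescribed distance $\varepsilon'$ of a finite-dimensional subspace $\mathcal K_0$ containing the initial state.

Each layer has finitely many joint spectral projections. The images of $\mathcal K_0$ under these projections span a finite-dimensional subspace that contains $\mathcal K_0$ and is invariant under the generators of the layer. Choose a subspace $\mathcal K$, with dimension a power of two, that contains these three invariant subspaces and the images of $\mathcal K_0$ under the two fixed unitaries.

On $\mathcal K$, restrict the generators of each layer to their invariant subspace and extend them by zero. They still commute and have norm at most one. Extend the restrictions of the fixed unitaries from $\mathcal K_0$ to unitaries on $\mathcal K$, and compress the observable to $\mathcal K$. Each of the five steps is unchanged on $\mathcal K_0$, so the final state changes by at most $10\varepsilon'$. For small $\varepsilon'$, the expectation changes by at most $2/K$, and the total error is at most $25/K$. ∎

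## Appendix D: Proofs of Theorems III.2 and IV.1

### 1. Proof of Theorem III.2

Suppose $f_\Theta$ satisfies (8), which implies $\|\mathcal M\|\ge1$.

**Slope.** For $v\ne0$, apply (3) to the points $\sqrt{1\pm\gamma}\,v/\sqrt{q(v)}$. Since $\sqrt{1+\gamma}-\sqrt{1-\gamma}\le\sqrt2\gamma$, we obtain $2q(v)\le\gamma^2\Lambda(v)^2$. For a standard Gaussian $v$, the triangle inequality in $L^2$ gives $\mathbb E\Lambda(v)^2\le L_\Theta^2$. Hence

$$L_\Theta\ge\sqrt{2\operatorname{tr}Q}/\gamma.\tag{D1}$$

**Curvature.** The function $f_\Theta+q/\gamma$ is at most $1/\gamma$ where $q=1+\gamma$, and at least $1/\gamma$ where $q=1-\gamma$. It therefore has a local maximum in $\{q<1+\gamma\}$. At this point, $\nabla^2f_\Theta\preceq-2Q/\gamma$, so that $s_k(\nabla^2f_\Theta)\ge2s_k(Q)/\gamma$ for all $k$. Theorem II.1 and (D1) now give (9) and the lower bound in (10).

**Upper bounds.** The upper bound in (10) follows from Lemma C.2 with $K=50$, after doubling the observable.

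For the single-qubit model, apply the circuit from Theorem II.2 with $\eta=(\sin\gamma)/4$ to $|+\rangle$ and measure $X\sin1-Y\cos1$. On $\{q\le2\}$, the output is within $(\sin\gamma)/2$ of $\sin(1-q(x))$. Multiplying the observable by $2/\sin\gamma$ gives (8).

Items 1 and 2 follow from $\mathcal N(I)=d(d+1)/2$ and $s_k(Q)=a_k^{-2}$, respectively. ∎

### 2. Proof of Theorem IV.1

**Lower bound.** Gaussian integration by parts gives

$$A:=\mathbb E\,\nabla^2f_\Theta(x)=\mathbb E\big[f_\Theta(x)(xx^\top-I)\big].$$

By rotation invariance, $\mathbb E[y(xx^\top-I)]=-(m_d/d)I$, where $m_d=\mathbb E\big|\|x\|^2-d\big|$. The formula for the mean absolute deviation of the chi-squared distribution and Stirling's inequality give

$$m_d=\frac{4(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\ge2\sqrt{d/\pi}\;e^{-1/(6d)}\ge0.95\sqrt d.$$

The functions $(x_k^2-1)/\sqrt2$ and $x_kx_l$, $k<l$, are orthonormal. Bessel's inequality for $f_\Theta-y$ therefore yields

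$$\sum_{k=1}^d\big(s_k(A)-m_d/d\big)^2\le\|A+(m_d/d)I\|_F^2\le2\mathcal R(f_\Theta)\le0.2.$$

Each singular value below $0.3/\sqrt d$ contributes more than $0.42/d$ to this sum. More than $d/2$ singular values are thus at least $0.3/\sqrt d$, and $\mathcal N(A)\ge\frac3{80}d^{3/2}$. Moreover, $\|\mathcal M\|\ge(\mathbb Ef_\Theta^2)^{1/2}\ge1-\sqrt{0.1}>2/3$. Inequality (4) gives $L_\Theta^2\ge d^{3/2}/3600$.

**Upper bound.** Apply Lemma C.2 with $Q=I/d$ and $\gamma=1/(K\sqrt d)$, which gives $L_\Theta\le48K^{5/2}d^{3/4}$. By Markov's inequality, $\mathbb P(q>K)\le1/K$. The density of $\|x\|^2$ is at most $C/\sqrt d$ on $[d/2,\infty)$, so $\mathbb P(|q-1|<\gamma)\le C/K$. Consequently,

$$\mathcal R(f_\Theta)\le(25/K)^2+4(1+C)/K.$$

This is at most $\varepsilon$ for a sufficiently large $K$ that depends only on $\varepsilon$. ∎
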